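# Efficient antisymmetrization of a neural network layer: a short proof with the sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahamsen and Lin proved that the antisymmetrization of a randomly initialized two-layer neural network can be evaluated to inverse-polynomial relative error in polynomial time, provided that the activation function is rough. We give a short, self-contained proof of this theorem and of the accompanying upper and lower bounds on the sign problem. The proof compares the weights of a neuron in pairs. Close pairs make a plane-wave Slater determinant small, and in their absence the overlap matrix is nearly the identity. The two regimes meet at the same frequency up to logarithms, so the argument also determines the decay exponent. For $n$ particles in $\mathbb R^d$ and Fourier tail decay $K$, the mean squared norm is $n^{-(1/2+2/d)K+o(1)}$.

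**Keywords:** Fermions, Sign problem, Slater determinants.

## 1 Introduction

A wave function of $n$ electrons changes sign when two of them are exchanged. A neural network can be made to obey this rule by summing it, with signs, over all orderings of the particles. The sum has $n!$ terms, and they may cancel almost completely. A useful evaluation algorithm must therefore avoid the enumeration and have an error that is small compared with what survives the cancellation.

Abrahamsen and Lin [1] achieved this for two-layer networks with a rough activation function such as ReLU. They expand the activation function in plane waves, each of which antisymmetrizes to a determinant, and then discretize the frequency integral. Most of the work lies in controlling the low frequencies and in bounding the antisymmetrized network from below.

In this paper we keep their algorithm and simplify its analysis in three ways.

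1. **Subtracting orbitals.** Multilinearity and Hadamard's inequality bound both the low-frequency part and the quadrature error (Lemma 2). This replaces a low-rank matrix expansion with eigenvalue estimates, as well as a separate analysis of the derivatives of the overlap kernel.
2. **Working at a single frequency.** A factorization of the overlap kernel reduces its high-frequency behavior to the determinant of a nearly diagonal matrix (Lemma 4). We need no geometric lemma for unequal frequencies, and we lose no factor $n!$.
3. **Choosing the cutoff by pigeonhole.** Cutting along a frequency band of negligible mass leaves only one cross term, which is exponentially small (Lemma 6). One of the two conditions defining generalized roughness in [1] becomes unnecessary.

The resulting bounds are also stronger. The squared norm was previously known to lie between $n^{-(1+2/d)K}$ and $n^{-K/2}$ up to logarithms. We obtain the exponent $(1/2+2/d)K$ from both sides.

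### 1.1 Related work

Explicitly antisymmetrized layers were tested in variational Monte Carlo in [3], and limitations of sums of determinants were studied in [6]. The only earlier proof of the main theorem that we know of is the one in [1]. Its low-frequency estimate is [2, Proposition 11].

From [1] we take the reduction to one neuron, the separation event, the Fourier expansion, the quadrature, and the kernel factorization with its high-pass bound. There the factorization gives upper bounds on the kernel, whereas here it also gives the main term of the lower bound. The vanishing of antisymmetrized low-degree polynomials is [2, Lemma 7]. All of these are proved below.

The overlap formula for determinants is classical [4], as are Hadamard's inequality, the Schur test, and the selection of a shell of small mass by pigeonhole. The scale $n^{-2/d}$ of the closest pair among $n$ random points is well known in geometric probability; see [5].

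## 2 Problem setting

Fix $d\ge1$ and write $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. Let $\langle\cdot|\cdot\rangle_{\mathcal N}$ and $\|\cdot\|_{\mathcal N}$ be the $L^2$ inner product and norm for the standard Gaussian measure. The antisymmetrization of $f$ is
$$
\mathcal Af(x)=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}(-1)^\pi f(x_{\pi(1)},\dots,x_{\pi(n)}).
$$
A product of single-particle functions (orbitals) antisymmetrizes to the Slater determinant $\xi_1\wedge\dots\wedge\xi_n=(n!)^{-1/2}\det(\xi_j(x_l))_{jl}$. Expanding the determinants gives the overlap formula, and Hadamard's inequality for Gram matrices then bounds the norm:
$$
\langle\wedge_j\xi_j|\wedge_l\zeta_l\rangle_{\mathcal N}=\det\big(\langle\xi_j|\zeta_l\rangle_{\mathcal N}\big)_{jl},
\qquad
\|\wedge_j\xi_j\|_{\mathcal N}\le\prod_j\|\xi_j\|_{\mathcal N}.
\tag{1}
$$

We study networks
$$
f_{W,a,b}(x)=\sum_{k=1}^m a_k\,\tau(w^{(k)}\cdot x+b_k)
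$$
with activation function $\tau:\mathbb R\to\mathbb C$. At initialization $b=0$, and we write $f_{W,a}$. The other parameters are independent, with
$$
a_k\sim\mathcal N(0,\tilde c/m),\qquad w^{(k)}\sim\mathcal N\big(0,\tfrac{\tilde c}{nd}I_{nd}\big).
$$
Here $\tilde c=1$ (Xavier) or $\tilde c=2$ (He). The width $m$ is arbitrary. Throughout, $n$ is sufficiently large, and implicit constants may depend on $d$ and $\tau$.

## 3 Main results

We work in the Fourier setting of [1]. Away from the origin, $\hat\tau$ is a function with a finite *frequency tail* $\mathfrak T$, and the *high-pass* $h^{(t)}$ is defined for $t>0$:
$$
\mathfrak T(t)=\int_{|\theta|>t}|\hat\tau(\theta)|^2d\theta,
\qquad
h^{(t)}(y)=\frac1{\sqrt{2\pi}}\int_{|\theta|>t}\hat\tau(\theta)e^{i\theta y}d\theta.
$$
The second integral may be read in the Plancherel sense. Fourier inversion is assumed in the form
$$
\tau(y)=h^{(t)}(y)+p(y)+C_t+O(t\,g(y)),\qquad 0<t<1,
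\tag{2}
$$
where $p$ is a fixed polynomial, $C_t$ is a constant, and $g$ has polynomial growth. As in [1, Appendix B], the singularity at the origin has finite order: $|\hat\tau(\theta)|=O(|\theta|^{-r})$ on $0<|\theta|\le1$ for some integer $r\ge1$.

**Definition 1.** The function $\tau$ is *smooth* if $\mathfrak T(t)=t^{-\omega(1)}$ as $t\to\infty$. It has *tail decay* $K\in(0,\infty)$ if $\mathfrak T(t)=t^{-K+o(1)}$.

The proofs in [1] use tail decay in the stronger form $\mathfrak T(t)=\Theta(t^{-K})$ with $K>0$.

**Definition 2.** A function $\tau$ with tail decay $K$ is *weakly rough* if there is $\gamma>0$ such that, for all sufficiently large $|\theta|$,
$$
\operatorname{Re}\Big(\overline{\hat\tau(\theta)}\;\mathbb E\,\hat\tau\big(\theta+\operatorname{sign}(\theta)|Z|\big)\Big)\ge\gamma\,|\hat\tau(\theta)|^2
\tag{3}
$$
whenever $Z\sim\mathcal N(0,\sigma^2)$ with $1/2\le\sigma\le2$.

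This includes both classes treated in [1].

- A *generalized rough* function [1, Appendix C] satisfies (3) for all $|\theta|>1$ by definition. It must also satisfy $|\hat\tau(\theta)|^2=o(\mathfrak T(\theta))$, which we do not need.
- A *rough* function has $\hat\tau(\theta)/z_\pm\in[c|\theta|^{-\kappa},C|\theta|^{-\kappa}]$ as $\theta\to\pm\infty$, where $\kappa>1$, $c,C>0$ and $z_\pm\in\mathbb C\setminus\{0\}$. Then $\mathfrak T(t)=\Theta(t^{-K})$ with $K=2\kappa-1$, and (3) holds with $\gamma=2^{-\kappa}(c/C)\,P(|\mathcal N(0,4)|\le1)$.

The relevant frequency scale is
$$
\Lambda=n^{1/2+2/d}.
$$
It is the reciprocal of the typical smallest distance between the components $w_1,\dots,w_n\in\mathbb R^d$ of one weight vector.

**Theorem 1 (Upper bound).** With probability $1-o(1)$ over $W$,
$$
\mathbb E_{a|W}\|\mathcal Af_{W,a}\|_{\mathcal N}^2\le(\log n)\,\mathfrak T(\Lambda/\log^3n)+n^{-\omega(1)}.
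$$
For smooth $\tau$ the right side is $n^{-\omega(1)}$.

**Theorem 2 (Lower bound).** If $\tau$ is weakly rough with tail decay $K$, then with probability $1-o(1)$ over $W$,
$$
\mathbb E_{a|W}\|\mathcal Af_{W,a}\|_{\mathcal N}^2\ge\frac\gamma{12}\,\mathfrak T(3\Lambda\log^2n)=n^{-(1/2+2/d)K+o(1)}.
$$
For large $n$ the right side exceeds $n^{-(1+2/d)K}$.

**Theorem 3 (Main theorem: polynomial-time evaluation).** Let $\tau$ be weakly rough and let $\epsilon=n^{-O(1)}$. There is a deterministic polynomial-time algorithm $(W,a,b,x)\mapsto S_{W,a,b}(x)$, exactly antisymmetric in $x$, for which
$$
\mathbb E_{a|W}\|S_{W,a,0}-\mathcal Af_{W,a}\|_{\mathcal N}^2\le\epsilon\;\mathbb E_{a|W}\|\mathcal Af_{W,a}\|_{\mathcal N}^2
$$
holds with probability $1-o(1)$ over $W$.

These statements contain the three theorems of [1, Section 3]. For rough $\tau$, Theorems 1 and 2 match up to logarithms. For example, ReLU has $\hat\tau(\theta)=-1/(\sqrt{2\pi}\,\theta^2)$ and $K=3$, so in dimension $d=3$ the order is $n^{-7/2}$. The earlier bounds were $n^{-5}$ and $n^{-3/2}$.

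The proof of Theorem 3 does not use Section 7 or the appendix.

## 4 Reduction and separated weights

For a function $h$ on $\mathbb R$, put $h_w(x)=h(w\cdot x)$. We write $s=\|w\|$ and assume $s>0$. The $a_k$ are independent and centered, so for functions $g_k$ depending only on $W$,
$$
\mathbb E_{a|W}\Big\|\sum_ka_kg_k\Big\|_{\mathcal N}^2=\frac{\tilde c}m\sum_k\|g_k\|_{\mathcal N}^2.
\tag{4}
$$
It therefore suffices to study one neuron $\tau_w$. At initialization $s^2\sim\frac{\tilde c}{nd}\chi^2_{nd}$. Hence $s^2\to\tilde c$ in probability, and $\mathbb E s^\alpha=O(1)$ for each fixed real $\alpha$.

**Definition 3.** The vector $w$ is *separated* if $1/2\le s\le2$ and $\|w_j\pm w_l\|\ge1/(\Lambda\log n)$ for all $j\ne l$ and both signs.

**Lemma 1.** With probability $1-o(1)$, at least half of the $w^{(k)}$ are separated.

*Proof.* The density of $w_j\pm w_l$ is $O(n^{d/2})$. By a union bound, the distance condition fails with probability
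$$
O\big(n^{2+d/2}(\Lambda\log n)^{-d}\big)=O(\log^{-d}n).
$$
So the expected fraction of non-separated $w^{(k)}$ is $o(1)$, and Markov's inequality applies. ∎

## 5 Fourier decomposition into determinants

Define
$$
\Psi_\theta(x)=\mathcal A(e^{i\theta w\cdot x})=\frac1{\sqrt{n!}}\det\big(e^{i\theta w_j\cdot x_l}\big)_{jl}.
$$

**Lemma 2.** For all real $\theta,\eta$ and any disjoint index pairs $\{j_1,l_1\},\dots,\{j_q,l_q\}$,
$$
\|\Psi_\theta\|_{\mathcal N}\le|\theta|^q\prod_{\nu=1}^q\|w_{j_\nu}-w_{l_\nu}\|,
\qquad
\|\Psi_\theta-\Psi_\eta\|_{\mathcal N}\le\sqrt n\,s\,|\theta-\eta|.
$$

*Proof.* Plane waves have norm $1$, and
$$
\|e^{iu\cdot x}-e^{iv\cdot x}\|_{\mathcal N}\le\|(u-v)\cdot x\|_{\mathcal N}=\|u-v\|.
$$
For each $\nu$, subtract orbital $l_\nu$ from orbital $j_\nu$. This leaves $\Psi_\theta$ unchanged, and (1) gives the first bound.

For the second, change the frequency from $\theta$ to $\eta$ in one orbital at a time. By multilinearity and (1), the total change has norm at most $|\theta-\eta|\sum_j\|w_j\|\le\sqrt n\,s\,|\theta-\eta|$. ∎

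For $0<t\le T<\infty$, the contribution of a frequency band is
$$
F_t^T=\frac1{\sqrt{2\pi}}\int_{t<|\theta|\le T}\hat\tau(\theta)\Psi_\theta\,d\theta=\mathcal Ah_w^{(t)}-\mathcal Ah_w^{(T)}.
$$
We define the cases $t=0$ and $T=\infty$ as limits in norm.

**Lemma 3.** These limits exist, and $\mathcal A\tau_w=F_0^\infty$. For any $q\ge r$ disjoint index pairs,
$$
\|F_0^t\|_{\mathcal N}\le C\,t\max(1,t)^q\prod_{\nu=1}^q\|w_{j_\nu}-w_{l_\nu}\|,
\tag{5}
$$
where $C$ depends only on $\tau$. In particular $\|F_0^t\|_{\mathcal N}=O(s^rt)$ for $t\le1$.

*Proof.* Fix $n$ and $w$, so that $\mathcal A$ is a bounded operator. The Gaussian variable $w\cdot x$ has bounded density, so Plancherel's identity gives $\|h_w^{(T)}\|_{\mathcal N}\to0$ as $T\to\infty$.

A monomial of degree at most $n-2$ omits two of the particles. It is symmetric under their exchange, so $\mathcal A$ annihilates it. Thus $\mathcal A$ removes the terms $p+C_t$ in (2), and $\mathcal Ah_w^{(t)}\to\mathcal A\tau_w$ as $t\to0$.

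Finally,
$$
\int_{|\theta|\le t}|\theta|^q|\hat\tau(\theta)|\,d\theta=O\big(t\max(1,t)^q\big)
$$
uniformly in $q\ge r$. Indeed, the integrand is bounded on $[-1,1]$, and the rest contributes at most $t^q\sqrt{2t\,\mathfrak T(1)}$ when $t>1$. Now (5) follows from Lemma 2. The last claim is the case $q=r$. ∎

## 6 The overlap kernel

Let $D(\theta,\eta)=\langle\Psi_\theta|\Psi_\eta\rangle_{\mathcal N}$ and $G(u)=e^{-s^2u^2/2}$.

**Lemma 4.** There is a function $\phi$ with $|\phi|\le1$ such that
$$
D(\theta,\eta)=G(|\theta|-|\eta|)\,\phi(\theta\eta).
$$
Moreover, $\phi(z)=1_{z>0}+o(1)$ uniformly over separated $w$ and $\sqrt{|z|}\ge\Lambda\log^2n$.

*Proof.* By (1), $D(\theta,\eta)=\det(e^{-\|\theta w_j-\eta w_l\|^2/2})_{jl}$. Write $\theta\eta=\pm u^2$ with $u\ge0$. Then
$$
\|\theta w_j-\eta w_l\|^2=u^2\|w_j\mp w_l\|^2+(\theta^2-u^2)\|w_j\|^2+(\eta^2-u^2)\|w_l\|^2.
$$
The last two terms factor out of the rows and columns, and together they give $G(|\theta|-|\eta|)$. What remains is
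$$
\phi(\pm u^2)=\det\big(e^{-u^2\|w_j\mp w_l\|^2/2}\big)_{jl}=\langle\Psi_u|\Psi_{\pm u}\rangle_{\mathcal N},
$$
which has modulus at most $1$ by (1) and Cauchy–Schwarz.

Now let $w$ be separated and $u\ge\Lambda\log^2n$. The entries of the last matrix lie in $[0,1]$, and those off the diagonal are at most $\beta=e^{-(\log n)^2/2}$. At most $n^k$ permutations move exactly $k$ indices. Hence the non-identity permutations contribute at most $\sum_{k\ge2}(n\beta)^k=o(1)$ in absolute value. The identity contributes $1$ to $\phi(u^2)$ and $e^{-2u^2s^2}=o(1)$ to $\phi(-u^2)$. ∎

We will use the following form of the Schur test. If $H\ge0$ is even and $J\subset(0,\infty)$, then $2ab\le a^2+b^2$ gives
$$
\iint_{|\theta|,|\eta|\in J}|\hat\tau(\theta)\hat\tau(\eta)|\,H(|\theta|-|\eta|)\,d\theta\,d\eta
\le2\Big(\int_{\mathbb R}H\Big)\int_{|\theta|\in J}|\hat\tau|^2.
\tag{6}
$$

**Lemma 5.** For $0<t\le T\le\infty$, with $\mathfrak T(\infty)=0$,
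$$
\|F_t^T\|_{\mathcal N}^2=\frac1{2\pi}\iint_{t<|\theta|,|\eta|\le T}\overline{\hat\tau(\theta)}\hat\tau(\eta)D(\theta,\eta)\,d\theta\,d\eta
\le\frac{\mathfrak T(t)-\mathfrak T(T)}s.
$$

*Proof.* For finite $T$, expand the square and apply Lemma 4 and (6), using $\int G=\sqrt{2\pi}/s$. The same bound shows absolute convergence when $T=\infty$, so we may pass to the limit. ∎

## 7 Proof of Theorem 1

Put $q=\lceil\log n\rceil$ and $t=\Lambda/\log^3n$. Fix $q$ disjoint blocks of indices, each of size $2M$ with $M=\lfloor n/(2q)\rfloor$. In each block choose the pair minimizing $\|w_j-w_l\|$.

The $q$ minimal distances are independent. By the closest-pair estimate in Appendix A, each has second moment
$$
O(n^{-1}M^{-4/d})=O(\Lambda^{-2}\log^4n).
$$
Thus (5) gives
$$
\mathbb E_w\|F_0^t\|_{\mathcal N}^2\le C^2t^2\big(O(\log^{-2}n)\big)^q=n^{-\omega(1)}.
$$
Lemma 5 gives $\mathbb E_w\|F_t^\infty\|_{\mathcal N}^2=O(\mathfrak T(t))$. Since $\mathcal A\tau_w=F_0^t+F_t^\infty$, equation (4) yields
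$$
\mathbb E_{W,a}\|\mathcal Af_{W,a}\|_{\mathcal N}^2=O(\mathfrak T(t))+n^{-\omega(1)}.
$$
Markov's inequality completes the proof. ∎

## 8 Proof of Theorem 2

By (4) and Lemma 1, the theorem follows from a deterministic bound.

**Lemma 6.** If $\tau$ is weakly rough and $w$ is separated, then
$$
\|\mathcal A\tau_w\|_{\mathcal N}^2\ge\frac\gamma6\,\mathfrak T(3\Lambda\log^2n).
$$

*Proof.* All estimates below are uniform over separated $w$.

*Choice of cutoff.* Let $N=\lceil\sqrt\Lambda\log n\rceil$ and divide $[N^2,2N^2]$ into $N$ intervals $[t,T]$ of length $N$. The $N$ ratios $\mathfrak T(t)/\mathfrak T(T)$ have product $\mathfrak T(N^2)/\mathfrak T(2N^2)\le N^{O(1)}$. One of them is therefore $1+o(1)$. Fix that interval, put $t_0=e^{-N}$, and write
$$
\mathcal A\tau_w=\big(F_0^{t_0}+F_t^T\big)+\big(F_{t_0}^t+F_T^\infty\big).
\tag{7}
$$
Since $\mathfrak T(T)\ge N^{-O(1)}$, anything exponentially small in $N$ is $o(\mathfrak T(T))$. By Lemmas 3 and 5, the first bracket has squared norm
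$$
O\big(e^{-2N}+\mathfrak T(t)-\mathfrak T(T)\big)=o(\mathfrak T(T)).
$$

*Cross term.* The two bands in the second bracket are at distance $N$. Apply Lemma 4 and (6) with $H(u)=G(u)1_{|u|\ge N}$ and $J=(t_0,\infty)$. Since $s\ge1/2$,
$$
|\langle F_{t_0}^t|F_T^\infty\rangle_{\mathcal N}|=O\big(e^{-N^2/8}\,\mathfrak T(t_0)\big)=O\big(e^{-N^2/8+2rN}\big)=o(\mathfrak T(T)).
$$

*Main term.* We have $T\ge\Lambda\log^2n$. By Lemma 4 and (6), replacing $\phi(\theta\eta)$ with $1_{\theta\eta>0}$ in the integral for $\|F_T^\infty\|_{\mathcal N}^2$ changes it by $o(\mathfrak T(T))$. The regions $|\eta|>|\theta|$ and $|\eta|<|\theta|$ give complex conjugate contributions, so the new integral equals
$$
\frac1\pi\int_{|\theta|>T}\operatorname{Re}\Big(\overline{\hat\tau(\theta)}\int_0^\infty G(u)\,\hat\tau\big(\theta+\operatorname{sign}(\theta)u\big)\,du\Big)d\theta.
$$
On $(0,\infty)$, the function $G$ is $\sqrt{2\pi}/(2s)$ times the density of $|Z|$, where $Z\sim\mathcal N(0,s^{-2})$. Hence (3) gives
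$$
\|F_T^\infty\|_{\mathcal N}^2\ge\Big(\frac\gamma{\sqrt{2\pi}\,s}-o(1)\Big)\mathfrak T(T).
$$

Expand the squared norm of the second bracket in (7) and discard $\|F_{t_0}^t\|_{\mathcal N}^2\ge0$. This shows that the bracket satisfies the same lower bound. By the triangle inequality, so does $\mathcal A\tau_w$. The lemma follows because $\sqrt{2\pi}\,s\le2\sqrt{2\pi}<6$ and $T\le2N^2\le3\Lambda\log^2n$. ∎

## 9 Efficient algorithm

Let $T\ge2$ be an integer. Divide $\{1/T<|\theta|\le T\}$ into at most $2T^{r+2}$ intervals $I$ of length $T^{-r-1}$, with midpoints $\theta_I$. Set
$$
c_I=\frac1{\sqrt{2\pi}}\int_I\hat\tau(\theta)\,d\theta.
$$
The algorithm returns
$$
S_{W,a,b}(x)=\frac1{\sqrt{n!}}\sum_{k=1}^ma_k\sum_Ic_I\,e^{i\theta_Ib_k}\det\big(e^{i\theta_Iw_j^{(k)}\cdot x_l}\big)_{jl}.
$$
This is exactly antisymmetric and costs $O(mn^3T^{r+2})$ operations. As in [1], we count arithmetic operations and exponentials, and we treat the $c_I$ as given constants. They depend only on $\tau$ and $T$, and for ReLU they have a closed form.

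*Proof of Theorem 3.* For one neuron with zero bias, the output is $S_w=\sum_Ic_I\Psi_{\theta_I}$. The bound at the origin and Cauchy–Schwarz give
$$
\int_{1/T<|\theta|\le T}|\hat\tau|=O(T^r+\sqrt T)=O(T^r).
$$
By the second bound of Lemma 2,
$$
\|S_w-F_{1/T}^T\|_{\mathcal N}\le\sum_I\int_I|\hat\tau(\theta)|\,\|\Psi_{\theta_I}-\Psi_\theta\|_{\mathcal N}\,d\theta=O(\sqrt n\,s/T).
$$
Lemmas 3 and 5 bound the omitted pieces $F_0^{1/T}$ and $F_T^\infty$. For every $w\ne0$ we obtain
$$
\|S_w-\mathcal A\tau_w\|_{\mathcal N}^2=O\Big(\frac{ns^2+s^{2r}}{T^2}+\frac{\mathfrak T(T)}s\Big).
$$
Averaging over the weights and using (4),
$$
\mathbb E_{W,a}\|S_{W,a,0}-\mathcal Af_{W,a}\|_{\mathcal N}^2=O\big(nT^{-2}+\mathfrak T(T)\big).
$$

Since $K>0$, we can choose $T=n^{O(1)}$ so that this is at most $\epsilon\,n^{-(1+2/d)K-1}$. By Markov's inequality, with probability at least $1-1/n$ over $W$,
$$
\mathbb E_{a|W}\|S_{W,a,0}-\mathcal Af_{W,a}\|_{\mathcal N}^2\le\epsilon\,n^{-(1+2/d)K}.
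$$
By Theorem 2, the right side is at most $\epsilon\,\mathbb E_{a|W}\|\mathcal Af_{W,a}\|_{\mathcal N}^2$ with probability $1-o(1)$. ∎

## 10 Conclusion

At initialization, antisymmetrization acts on a neuron as a high-pass filter whose threshold is set by the closest pairs of weights. Well below the frequency $\Lambda=n^{1/2+2/d}$, many orbitals nearly coincide and the determinant is negligible. Well above it, the orbitals are nearly orthogonal and the Fourier mass of a rough activation function survives. These two observations give both the decay exponent of the sign problem and the relative accuracy of the quadrature algorithm. They rely on the ridge form of a single neuron and do not address deeper networks.

## References

[1] N. Abrahamsen and L. Lin. Efficient anti-symmetrization of a neural network layer by taming the sign problem. *J. Mach. Learn.* 2 (2023), 211–240. arXiv:2205.12250.

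[2] N. Abrahamsen and L. Lin. Anti-symmetric Barron functions and their approximation with sums of determinants. arXiv:2303.12856 (2023).

[3] J. Lin, G. Goldshlager and L. Lin. Explicitly antisymmetrized neural network layers for variational Monte Carlo simulation. *J. Comput. Phys.* 474 (2023), 111765.

[4] P.-O. Löwdin. Quantum theory of many-particle systems. I. *Phys. Rev.* 97 (1955), 1474–1489.

[5] B. Silverman and T. Brown. Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15 (1978), 815–825.

[6] A. Zweig and J. Bruna. Towards antisymmetric neural Ansatz separation. arXiv:2208.03264 (2022).

## Appendix A. Upper-bounding the closest-pair distance

**Lemma 7.** Let $\delta$ be the smallest distance among $2M$ independent standard Gaussian points in $\mathbb R^d$. Then $\mathbb E\delta^2=O(M^{-4/d})$.

*Proof.* Below, $c$ and $c'$ are positive constants depending only on $d$. By Hoeffding's inequality, at least $cM$ of the first $M$ points lie in the unit ball, except with probability $e^{-cM}$.

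Let $0<u\le1$ and condition on such a configuration of the first $M$ points. For $\delta>u$ to hold, the balls of radius $u/2$ around the points in the unit ball must be disjoint. Their union then has Gaussian measure at least $c'Mu^d$, and each of the last $M$ points must avoid it. Therefore
$$
P(\delta>u)\le e^{-cM}+e^{-c'M^2u^d}.
$$
Integrating against $2u\,du$ gives $\mathbb E\min(\delta,1)^2=O(M^{-4/d})$.

Finally, $\delta$ is at most the distance between the first two points, so $\mathbb E\delta^4=O(1)$. By Cauchy–Schwarz, $\mathbb E[\delta^21_{\delta>1}]=O(\sqrt{P(\delta>1)})=e^{-\Omega(M)}$. ∎
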